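# Sharp Generalization Bounds for the Kernel Recursive Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization bound of Engel, Mannor and Meir for the Kernel Recursive Least Squares (KRLS) algorithm has order $(1+\|w\|^2)/\sqrt n$, where $w$ is the learned weight vector. We show that a clipped average of projections of the KRLS solution has expected generalization gap $O(m/n)$, where $m$ is the expected dictionary size. This bound contains no norm and no logarithm. The clipped solution itself obeys related risk bounds with one logarithmic factor, which is necessary. For eigenvalue decay $i^{-\beta}$ we determine the exact worst-case learning rate under the original sparsification test. It is $n^{-(\beta-1)/(\beta+1)}$, polynomially slower than the minimax rate $n^{-\beta/(\beta+1)}$. Randomizing the test closes the gap: KRLS then attains the minimax rate at every time, without knowing $\beta$, with a dictionary of the smallest possible order.

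**Keywords:** on-line learning, kernel methods, recursive least-squares, sparsification, oracle inequalities, minimax rates

## 1 Introduction

The KRLS algorithm of Engel, Mannor and Meir [10] learns a non-linear regressor in one pass over a stream $(x_1,y_1),(x_2,y_2),\dots$. It keeps a dictionary of $m$ past inputs and spends $O(m^2)$ operations on each sample. Its predictors have the form $f_w(x)=\langle w,\phi(x)\rangle$, where $\phi$ is the feature map of a kernel $k$ into a separable Hilbert space $\mathcal H$.

We take the samples to be IID copies of $(X,Y)$. Write $L(f)=\mathbf E(Y-f(X))^2$ and $f_*(x)=\mathbf E[Y\mid X=x]$. The excess risk is then $L(f)-L(f_*)=\|f-f_*\|_2^2$, where $\|\cdot\|_2$ is the $L_2$ norm of the input distribution. Apart from measurability, our standing assumptions are

$$\mathbf E\,k(X,X)<\infty,\qquad |f_*|\le M,\qquad \operatorname{Var}(Y\mid X)\le\sigma^2, \tag{1.1}$$

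with $M$ known.

The statistical guarantee for KRLS is Theorem 4.3 of [10]. Under an exponential moment condition on the loss, it bounds the difference between test and training error by $O((1+\|w\|^2)/\sqrt n)$ with high probability. The norm of the KRLS solution is not controlled there, so no learning rate follows. Optimal rates have since been proved for ridge regression [4, 13], its Nyström approximation [17] and stochastic gradient descent [9]. Three features of KRLS keep it outside these analyses: (i) it uses no penalty, (ii) its hypothesis space grows in response to the data, and (iii) it remembers each sample only through a projection onto the dictionary available when that sample arrived, so its output depends on the order of the data.

The main contribution of this paper is Theorem 4.2, a generalization bound and oracle inequality with remainder $O(m/n)$. It leaves the KRLS recursion intact and changes only how a prediction is read from the solution. Theorem 4.4 treats the ordinary read-out, after clipping. If the covariance eigenvalues are $O(i^{-\beta})$ with $\beta>1$, and $f_*=f_w$ for some $w$, the consequences are as follows.

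| Sparsification test | Worst-case excess risk | Expected dictionary size | Threshold |
|---|---|---|---|
| Original | $\Theta(n^{-(\beta-1)/(\beta+1)})$ | $O(n^{2/(\beta+1)})$ | optimally tuned |
| Randomized | $\Theta(n^{-\beta/(\beta+1)})$, minimax | $O(n^{1/(\beta+1)})$, optimal | any constant |

Section 2 studies the two tests and Section 3 describes the algorithm. Section 4 proves the generalization bounds, and Section 5 derives rates and matching lower bounds.

## 2 On-Line Sparsification

### 2.1 The Sparsification Procedure

Let $\mathcal D_t$ be the dictionary after $t$ samples, with $\mathcal D_0=\emptyset$. Denote its size by $m_t$, the span of its feature vectors by $V_t$, and the orthogonal projection onto $V_t$ by $P_t$. Put

$$\phi_t=\phi(x_t),\qquad r_t=(I-P_{t-1})\phi_t,\qquad \delta_t=\|r_t\|^2,\qquad z_t=P_t\phi_t .$$

A *rule* is a measurable function $p(\mathcal D,x)\in[0,1]$ that vanishes when $\phi(x)$ lies in the span of the dictionary. Each sample comes with an independent coin $U_t$, uniform on $[0,1)$, and is admitted if $U_t<p(\mathcal D_{t-1},x_t)$. Let $\chi_t$ be the indicator of admission, so that $\phi_t-z_t=(1-\chi_t)r_t$. A rule consults neither the outputs nor the time index.

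We consider two rules with a parameter $\nu>0$. The **hard rule** is the approximate linear dependence test of [10]. It admits the first sample with a non-zero feature vector, and afterwards admits $x_t$ exactly when $\delta_t>\nu$. The **soft rule** admits $x_t$ with probability

$$\frac{\delta_t}{\delta_t+\nu_t},\qquad \nu_t=\nu\,(m_{t-1}+1). \tag{2.2}$$

### 2.2 Properties of the Sparsification Method

We first bound the information lost in a fixed direction, and then the size of the dictionary. Both results hold for IID inputs and also for a fixed input sequence. Define

$$\varepsilon_n=\nu\quad\text{(hard rule)},\qquad \varepsilon_n=\nu\,\mathbf Em_n/n\quad\text{(soft rule)}.$$

**Lemma 2.1.** *For every $w\in\mathcal H$, $\ \frac1n\mathbf E\sum_{t\le n}\langle w,\phi_t-z_t\rangle^2\le\varepsilon_n\|w\|^2$.*

**Proof** Under the hard rule $\|\phi_t-z_t\|^2\le\nu$, which suffices. Under the soft rule, condition on the inputs and on the coins before time $t$. On admission, $P_t-P_{t-1}$ is the projection onto $r_t$. Hence the two variables

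$$\langle w,\phi_t-z_t\rangle^2\qquad\text{and}\qquad \nu_t\|(P_t-P_{t-1})w\|^2$$

have the same conditional mean, namely $\nu_t\langle w,r_t\rangle^2/(\delta_t+\nu_t)$. At every admission time $t\le n$ we have $\nu_t\le\nu m_n$, and the projections $P_t-P_{t-1}$ are mutually orthogonal. The second variable therefore sums over $t\le n$ to at most $\nu m_n\|w\|^2$. ∎

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $C$. This operator is $\mathbf E\,\phi(X)\otimes\phi(X)$ for IID inputs and $\frac1n\sum_t\phi_t\otimes\phi_t$ for fixed inputs. Set

$$\Lambda_j=\Big(\sum_{i_1<\dots<i_j}\lambda_{i_1}\cdots\lambda_{i_j}\Big)^{1/j}.$$

The hard-rule half of the next result is essentially due to Sun, Gomez and Schmidhuber [18].

**Theorem 2.2.** *For every $j\ge1$,*

$$\mathbf P(m_n>j)\le\Big(\frac{n\Lambda_j}{\nu}\Big)^j\ \text{(hard)},\qquad \mathbf P(m_n\ge j)\le\Big(\frac{en\Lambda_j}{\nu j}\Big)^j\ \text{(soft)}. \tag{2.3}$$

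*If $\lambda_i\le Ai^{-\beta}$ with $\beta>1$, then for a constant $c_\beta$ depending only on $\beta$,*

$$\mathbf Em_n\le c_\beta(An/\nu)^{1/\beta}+2\ \text{(hard)},\qquad \mathbf Em_n\le c_\beta(An/\nu)^{1/(\beta+1)}+1\ \text{(soft)}. \tag{2.4}$$

*Without any decay assumption, (2.4) holds with $\beta=1$ and $A=\operatorname{Tr}C$.*

**Proof** For a $j$-element set $S\subseteq\{1,\dots,n\}$ let $K_S$ be the corresponding kernel matrix. We claim that

$$\mathbf E\sum_{|S|=j}\det K_S\le(n\Lambda_j)^j .$$

For fixed inputs this is an identity between coefficients of the characteristic polynomial. For IID inputs, write the features in an eigenbasis of $C$. By the Cauchy–Binet formula, $\det K_S$ is the sum of the squared $j\times j$ minors of the feature matrix. Distinct coordinates are orthogonal in $L_2$ and the samples are independent, so the minor on coordinates $i_1,\dots,i_j$ has second moment $j!\,\lambda_{i_1}\cdots\lambda_{i_j}$. The claim follows from $\binom nj j!\le n^j$.

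Recall that $\det K_S$ is the product of the squared distances of each feature vector in $S$ from the span of its predecessors in $S$. Under the hard rule, if $m_n>j$, then dictionary members $2,\dots,j+1$ form a set with $\det K_S>\nu^j$, and Markov's inequality applies. Under the soft rule, the $i$-th admission has probability at most $\delta_t/(\nu i)$. Given the inputs, the first $j$ admissions therefore occur at the times in $S$ with probability at most $\det K_S/(\nu^jj!)$. Summing over $S$ and using $j!\ge(j/e)^j$ proves (2.3).

For every $u>0$ we have $\Lambda_j^j\le u^{-j}\prod_i(1+u\lambda_i)$. Taking $u=j^\beta/A$ gives

$$\Lambda_j\le Aj^{-\beta}\exp\int_0^\infty\ln(1+v^{-\beta})\,dv ,$$

and the integral is finite for $\beta>1$. In general $\Lambda_j^j\le(\operatorname{Tr}C)^j/j!$, so $\Lambda_j\le e\operatorname{Tr}C/j$. In each case, for suitable $c_\beta$, the probability in (2.3) is at most $e^{-j}$ once $j$ exceeds the leading term in (2.4). Summing over $j$ gives (2.4). ∎

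### 2.3 On-Line Sparsification as Approximate PCA

Theorem 2.4 of [10] gives $\|P_n\psi_i\|^2\ge1-\nu/\lambda_i$ for a unit eigenvector $\psi_i$ of the empirical covariance. The soft rule has the following counterpart.

**Proposition 2.3.** *For fixed inputs, the soft rule and $\lambda_i>0$,*

$$\mathbf E\|P_n\psi_i\|^2\ge1-\frac{\nu(\mathbf Em_n+1)}{n\lambda_i}.$$

**Proof** Write $\psi_i=(n\lambda_i)^{-1/2}\sum_tu_t\phi_t$ with $\sum_t u_t^2=1$. Put $s_t=(I-P_t)\sum_{l\le t}u_l\phi_l$ and $v=s_{t-1}+u_tr_t$. Given the earlier coins, the mean of $\|s_t\|^2$ is

$$\|v\|^2-\frac{\langle v,r_t\rangle^2}{\delta_t+\nu_t}=\min_a\{\|v-ar_t\|^2+\nu_ta^2\}\le\|s_{t-1}\|^2+\nu_tu_t^2 .$$

Thus $\mathbf E\|s_n\|^2\le\nu(\mathbf Em_n+1)$, while $\|s_n\|^2=n\lambda_i(1-\|P_n\psi_i\|^2)$. ∎

Suppose $\lambda_i\le Ai^{-\beta}$, and choose $\nu=An\mu^{-\beta-1}$ with $\mu\ge1$. The dictionary then has expected size $O(\mu)$ and captures every eigenvector with $\lambda_i\gg A\mu^{-\beta}$. Exact PCA with $\mu$ components guarantees the same order.

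### 2.4 Comparison to Other Sparsification Schemes

Sampling according to the squared residual is an established idea. Off-line, it underlies adaptive sampling [7] and randomly pivoted Cholesky [5]. Bhaskara et al. [2] use it on-line for low-rank approximation. Bounding the probability of a selected set by its squared volume is the approach of [7], and raising the price of admission as selections accumulate is used in on-line clustering [15]. An off-line analogue of Proposition 2.3 is known for determinantal sampling [6]. Sequential leverage-score sampling [3] also builds a dictionary in one pass, at a ridge level fixed in advance.

The particular form (2.2) serves two purposes. It makes the error in Lemma 2.1 proportional to $\mathbf Em_n/n$, which will also be the order of the estimation error. It also ignores the time index, which the proofs in Section 4 require.

## 3 The Kernel RLS Algorithm

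The recursions (3.12)–(3.16) of [10] require only that admitted samples have $\delta_t>0$, so they apply to every rule. They maintain the dictionary coefficients $\tilde\alpha$ of

$$\hat w_n=\operatorname*{argmin}_{w\in V_n}\ \frac1n\sum_{t=1}^n(y_t-\langle w,z_t\rangle)^2 . \tag{3.5}$$

The minimizer is unique because $z_1,\dots,z_n$ span $V_n$. We call the minimum value the training error $\hat L_n$, and set $\hat w_0=0$.

Let $[u]=\max(-M,\min(M,u))$, and define

$$\hat f_{n,t}(x)=\big[\langle P_t\hat w_n,\phi(x)\rangle\big],\qquad \hat f_n=\hat f_{n,n},\qquad \bar f_n=\frac1{n+1}\sum_{t=0}^n\hat f_{n,t}. \tag{3.6}$$

Thus $\hat f_n$ is the ordinary KRLS predictor, clipped. The predictor $\bar f_n$ averages projections of the *current* solution onto past dictionaries, so no past solution has to be stored.

To evaluate it, keep the admission times $\tau_1<\dots<\tau_m$ and the lower Cholesky factor $G$ of the dictionary's kernel matrix. Let $\tilde k(x)$ be the vector of kernel values between $x$ and the dictionary. In the Gram–Schmidt basis of $V_n$, the coordinates of $\hat w_n$ are $G^\top\tilde\alpha$ and those of $P_n\phi(x)$ are $G^{-1}\tilde k(x)$. This gives Table 1.

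**Table 1:** KRLS with the averaged read-out. Kernel evaluations have unit cost, and $\tau_{m+1}=n+1$.

| Step | Cost |
|---|---|
| 1. Compute $\ell=G^{-1}\tilde k(x_t)$ and $\delta_t=k(x_t,x_t)-\ell^\top\ell$, and apply the rule | $O(m^2)$ |
| 2. If admitted: record $t$, append the row $(\ell^\top,\sqrt{\delta_t})$ to $G$, apply (3.14)–(3.16) of [10] | $O(m^2)$ |
| 3. Otherwise: apply (3.12)–(3.13) of [10] | $O(m^2)$ |
| Query: $\bar f_n(x)=\sum_{j=1}^m\frac{\tau_{j+1}-\tau_j}{n+1}\big[\sum_{i\le j}(G^\top\tilde\alpha)_i(G^{-1}\tilde k(x))_i\big]$ | $O(m^2)$ |

## 4 Generalization Bounds

For least squares in a fixed linear space, risk bounds of order dimension$/n$ follow from leave-one-out arguments, developed by Forster and Warmuth [11] and by Mourtada, Vaškevičius and Zhivotovskiy [16]. We borrow their use of clipping and leverage. Their arguments rely on symmetry in the samples, which KRLS lacks. In its place we use the fact that deleting a *rejected* sample changes no other admission decision.

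Put $N=n+1$ and $\kappa=\sigma^2+12M^2$, and consider a run on $N$ samples. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto $\{(\langle w,z_t\rangle)_{t\le N}:w\in\mathcal H\}$. Its diagonal entries $h_t$ sum to $m_N$. With $\mathbf f=(f_*(x_t))_{t\le N}$, define

$$\rho=(I-H)\mathbf f,\qquad J_N=\|\rho\|^2=\min_{w\in\mathcal H}\sum_{t\le N}(f_*(x_t)-\langle w,z_t\rangle)^2 .$$

**Lemma 4.1.** *For every rule and $1\le t\le N$,*

$$\mathbf E\|\hat f_{n,t-1}-f_*\|_2^2\le\mathbf E\big\{\rho_t^2+(\sigma^2+8M^2)h_t+4M^2\chi_t\big\}.$$

**Proof** Delete the triple $(x_t,y_t,U_t)$ and run the algorithm on the remaining $n$ triples, obtaining $w'$. Set

$$u=\langle P_{t-1}w',\phi_t\rangle,\qquad D=[u]-f_*(x_t).$$

The shortened run has the law of an ordinary run of length $n$. It is independent of $x_t$, and its projection after $t-1$ steps is $P_{t-1}$. The left side of the lemma therefore equals $\mathbf ED^2$. Moreover $|D|\le\min(2M,|u-f_*(x_t)|)$, so the event $\chi_t=1$ contributes at most $4M^2\mathbf E\chi_t$.

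Suppose $\chi_t=0$. Then $\mathcal D_t=\mathcal D_{t-1}$. By induction, every other sample meets the same dictionary in both runs, receives the same decision and produces the same vector $z_s$. Hence $w'$ minimizes $\sum_{s\ne t}(y_s-\langle w,z_s\rangle)^2$, and $u=\langle w',z_t\rangle$. It follows that $w'$ also solves the full least-squares problem with $y_t$ replaced by $u$. Its fitted value at $t$ thus satisfies $u=\sum_{s\ne t}H_{ts}y_s+h_tu$. Writing $\xi_s=y_s-f_*(x_s)$, we obtain

$$(1-h_t)(u-f_*(x_t))=\sum_{s\ne t}H_{ts}\xi_s-\rho_t .$$

Condition on all inputs and coins. This fixes $H$, $\rho$ and $\chi_t$, while the $\xi_s$ remain independent and centered, with variances at most $\sigma^2$. Since $\sum_sH_{ts}^2=h_t$, the right side has conditional second moment at most $\sigma^2h_t+\rho_t^2$. Finally, $1\le(1-h_t)^2+2h_t$ gives

$$D^2\le(1-h_t)^2(u-f_*(x_t))^2+8M^2h_t .$$

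Taking expectations completes the proof. ∎

We can now prove the main result.

**Theorem 4.2.** *Assume (1.1).*

*(a) For every rule,*

$$\mathbf EL(\bar f_n)\le\mathbf E\hat L_N+(\kappa+\sigma^2)\frac{\mathbf Em_N}{N}.$$

*(b) For the hard and soft rules,*

$$\mathbf E\|\bar f_n-f_*\|_2^2\le\inf_{w\in\mathcal H}\big(\|f_w-f_*\|_2+\sqrt{\varepsilon_N}\,\|w\|\big)^2+\kappa\frac{\mathbf Em_N}{N}.$$

*(c) For the same rules, if $k(x,x)\le B$ for all $x$ and $w$ minimizes $L(f_w)$ over $\mathcal H$, then*

$$\mathbf EL(\bar f_n)\le L(f_w)+\varepsilon_N\|w\|^2+(\kappa+M^2+3B\|w\|^2)\frac{\mathbf Em_N}{N}.$$

**Proof** Average Lemma 4.1 over $t$. By convexity and $\sum_th_t=\sum_t\chi_t=m_N$,

$$\mathbf E\|\bar f_n-f_*\|_2^2\le\frac{\mathbf EJ_N+\kappa\,\mathbf Em_N}{N}. \tag{4.7}$$

Given the inputs and coins, $N\hat L_N=\|(I-H)(y_t)_{t\le N}\|^2$ has mean $J_N+\sum_t(1-h_t)\operatorname{Var}(y_t\mid x_t)$. Therefore

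$$N\,\mathbf E\hat L_N\ge\mathbf EJ_N+NL(f_*)-\sigma^2\mathbf Em_N ,$$

and (a) follows from (4.7).

Next fix $w$, and put $g=f_*-f_w$ and $b_t=\langle w,\phi_t-z_t\rangle$. Then $J_N\le\sum_t(g(x_t)+b_t)^2$. Minkowski's inequality and Lemma 2.1 give

$$\mathbf EJ_N/N\le\big(\|g\|_2+\sqrt{\varepsilon_N}\,\|w\|\big)^2, \tag{4.8}$$

which proves (b).

In (c), $g$ is orthogonal in $L_2$ to every $f_v$. We have $\langle w,r_t\rangle=f_v(x_t)$ for $v=(I-P_{t-1})w$, and this $v$ is independent of $x_t$. Thus $\mathbf E\,g(x_t)\langle w,r_t\rangle=0$, and

$$2\,\mathbf E\,g(x_t)b_t=-2\,\mathbf E\,\chi_tg(x_t)\langle w,r_t\rangle\le2(M+\sqrt B\|w\|)\sqrt B\|w\|\,\mathbf E\chi_t .$$

The last expression is at most $(M^2+3B\|w\|^2)\mathbf E\chi_t$. Expanding the square in the bound on $J_N$, and using Lemma 2.1 and (4.7), proves (c). ∎

The standard median device turns (b) into a high-probability statement. Split the stream among an odd number $Q\ge32\ln(1/\eta)$ of independent copies, and let $R$ be the bound in (b) for one copy. By Markov's and Hoeffding's inequalities, with probability at least $1-\eta$, at least $3Q/4$ copies have excess risk at most $8R$. At each $x$, at least $Q/4$ of these copies err at least as much as the pointwise median of all $Q$. On that event the median has excess risk at most $32R$.

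We turn to the ordinary predictor $\hat f_n$. Let $\omega_N=\mathbf Eh_N$ be the expected leverage of the last sample in a run of length $N$, and let $p_s=\mathbf E\chi_s$.

**Lemma 4.3.** *For every rule,*

$$\omega_N\le p_N+\sum_{s<N}\frac{p_s}{N-s},\qquad \sum_{t\le N}\omega_t\le(2+\ln N)\,\mathbf Em_N .$$

*For the hard and soft rules, also $\omega_N\le(2+\ln N)\,\mathbf Em_N/N$.*

**Proof** Let $H^s$ be the projection of $\mathbb R^N$ onto $\{(\langle w,z_t\rangle)_{t\le N}:w\in V_s\}$. These spaces are nested and have dimensions $m_s$. Hence $H^s-H^{s-1}$ is an orthogonal projection of trace $\chi_s$, and these differences sum to $H$.

For $w\in V_s$ and $t>s$ we have $\langle w,z_t\rangle=\langle w,\phi_t\rangle$, whatever is admitted after time $s$. Permuting samples $s+1,\dots,N$ therefore permutes the corresponding rows and columns of both $H^s$ and $H^{s-1}$. For $s<N$, the last $N-s$ diagonal entries of $H^s-H^{s-1}$ consequently have equal means, each at most $p_s/(N-s)$. For $s=N$, the last entry has mean at most $p_N$. Summing over $s$ proves the first bound, and summing the first bound over run lengths proves the second.

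Under the hard and soft rules, $p(\mathcal D,x)$ cannot increase as $\mathcal D$ grows, so $p_s$ is non-increasing. The weights $\frac1{N-1},\dots,\frac12,1,1$ in the first bound are non-decreasing, with sum at most $2+\ln N$. Chebyshev's sum inequality gives the last claim. ∎

**Theorem 4.4.** *For the hard and soft rules, the on-line predictors satisfy*

$$\frac1N\sum_{t=0}^{n}\mathbf E\|\hat f_t-f_*\|_2^2\le\inf_{w\in\mathcal H}\big(\|f_w-f_*\|_2+\sqrt{\varepsilon_N}\,\|w\|\big)^2+\kappa(2+\ln N)\frac{\mathbf Em_N}{N}.$$

*For the hard rule, if $f_*=f_w$, the final predictor satisfies*

$$\mathbf E\|\hat f_n-f_*\|_2^2\le2\nu\|w\|^2+(\kappa+2N\nu\|w\|^2)(2+\ln N)\frac{\mathbf Em_N}{N}.$$

**Proof** If $\chi_N=1$, the vector $(\langle r_N,z_t\rangle)_{t\le N}$ is non-zero exactly in its last coordinate, so $h_N=1$. Thus $\chi_N\le h_N$, and Lemma 4.1 with $t=N$ gives

$$\mathbf E\|\hat f_n-f_*\|_2^2\le\mathbf E\rho_N^2+\kappa\,\omega_N .$$

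The first $N-1$ coordinates of $\rho$ are the residuals of a feasible fit to the first $N-1$ samples. Hence $\rho_N^2\le J_N-J_{N-1}$, where $J_0=0$. Summing over run lengths and using (4.8) and Lemma 4.3 proves the first claim.

If $f_*=f_w$, then $\rho=(I-H)b$ with $b_t=\langle w,\phi_t-z_t\rangle$, and the hard rule ensures $b_t^2\le\nu\|w\|^2$. The last row of $H$ has squared norm $h_N$, so $\rho_N^2\le2\nu\|w\|^2(1+Nh_N)$. Lemma 4.3 now gives the second claim. ∎

As an example, suppose $f_*=f_w$ and $\lambda_i\le A\exp(-ai^{1/d})$, a decay satisfied by the Gaussian kernel on a bounded subset of $\mathbb R^d$. The inequality $\Lambda_j^j\le\prod_{i\le j}\sum_{l\ge i}\lambda_l$ shows that $\Lambda_j$ decays in the same way, with other constants. For $\nu=1/N$, (2.3) then gives $\mathbf Em_N=O(\log^dN)$. The clipped output of the original algorithm therefore has excess risk $O(\log^{d+1}n/n)$.

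## 5 Learning Rates and Lower Bounds

For $\beta>1$ and $0<s\le1$, let $\mathcal P(\beta,s)$ consist of all pairs of a kernel and a distribution that satisfy (1.1) with $M=\sigma=1$, together with

$$\lambda_i\le i^{-\beta},\qquad \inf_w\{\|f_w-f_*\|_2^2+\lambda\|w\|^2\}\le\lambda^s\quad\text{for all }\lambda>0. \tag{5.9}$$

The second condition holds with $s=1$ when $f_*=f_w$ and $\|w\|\le1$. Smaller values of $s$ allow rougher targets. On this class, Theorem 4.2(b) gives

$$\mathbf E\|\bar f_n-f_*\|_2^2\le2\varepsilon_N^s+13\,\mathbf Em_N/N. \tag{5.10}$$

### 5.1 The Hard Rule

**Theorem 5.1.** *For the hard rule and all sufficiently large $n$,*

$$\sup_{\mathcal P(\beta,1)}\ \inf_{\nu>0}\ \mathbf E\|\bar f_n-f_*\|_2^2\ \asymp\ n^{-(\beta-1)/(\beta+1)},$$

*with constants depending only on $\beta$. The choice $\nu=N^{-(\beta-1)/(\beta+1)}$ attains the upper bound. The lower bound also holds for the ordinary KRLS predictor, clipped or not.*

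**Proof** For the stated $\nu$, (2.4) gives $\mathbf Em_N=O(N^{2/(\beta+1)})$, and (5.10) gives the upper bound.

For the lower bound put $K=\lfloor n^{2/(\beta+1)}\rfloor$ and $a=n(K+2)^{-\beta}$. Both $a$ and $K/n$ have order $n^{-(\beta-1)/(\beta+1)}$, so for large $n$ we have $a\le2^{-\beta}$ and $K\le n/2$.

Take $K+2$ inputs with orthogonal feature vectors of squared norm $a$. Of these, $K$ are *light*, with probability $1/n$ each, and two are *heavy* and share the remaining probability equally. Let $w$ be the normalized sum of the two heavy feature vectors, and let $Y$ be $f_w(X)$ plus an independent random sign. The covariance has two eigenvalues below $a$ and $K$ eigenvalues equal to $(K+2)^{-\beta}$, so this problem belongs to $\mathcal P(\beta,1)$.

If $\nu\ge a$, only the first sample is admitted. Each of the predictors then vanishes at some heavy input, where $f_*^2=a/2$. Its excess risk is at least $a/8$.

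If $\nu<a$, every input is admitted on its first appearance, and $f_{\hat w_n}$ averages the outputs observed at each input. A given light input appears exactly once, at a time at most $(n+1)/2$, with probability at least $\frac12(1-1/n)^{n-1}\ge1/(2e)$. On that event $f_*=0$, $|f_{\hat w_n}|=1$ and $|\bar f_n|\ge1/2$ at this input. The expected excess risk is thus at least $K/(8en)$. ∎

The input distribution in this proof is very uneven. In the classical Sobolev setting, which includes Matérn kernels, the hard rule does reach the minimax rate $n^{-2\gamma/(2\gamma+d)}$.

**Theorem 5.2.** *Suppose the reproducing kernel Hilbert space of $k$ is $H^\gamma([0,1]^d)$, up to equivalence of norms, with $\gamma>d/2$. Suppose $f_*\in H^\gamma$ and the input density is bounded above and away from zero. Then the hard rule with $\nu=n^{-(2\gamma-d)/(2\gamma+d)}$ satisfies*

$$m_N=O(n^{d/(2\gamma+d)}),\qquad \mathbf E\|\bar f_n-f_*\|_2^2=O(n^{-2\gamma/(2\gamma+d)}).$$

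**Proof** Put $\theta=n^{-1/(2\gamma+d)}$, so that $\nu=\theta^{2\gamma-d}$. The letter $c$ denotes constants independent of $n$. The fill distance of a finite set is the largest distance from a point of the cube to that set. We use the sampling inequalities of [1]: if $g\in H^\gamma$ vanishes on a set of fill distance $\Delta$, then

$$\|g\|_2\le c\Delta^\gamma\|g\|_{H^\gamma},\qquad \|g\|_\infty\le c\Delta^{\gamma-d/2}\|g\|_{H^\gamma}. \tag{5.11}$$

They are stated there for $\Delta$ below a constant. For larger $\Delta$ they follow from the Sobolev embedding.

We bound the dictionary by a determinant argument in the spirit of [8]. The distance from $\phi(x)$ to a subspace $V$ is the supremum of $f_v(x)$ over unit vectors $v\perp V$. Applying (5.11) to a grid therefore gives, for each $l\ge0$, a subspace of dimension at most $l$ within squared distance $c(l+1)^{1-2\gamma/d}$ of every $\phi(x)$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of any $j\times j$ kernel matrix thus satisfy $\sum_{i>l}\mu_i\le cj(l+1)^{1-2\gamma/d}$. Taking $l=\lfloor i/2\rfloor$ gives $\mu_i\le cj\,i^{-2\gamma/d}$, so the determinant is at most $(cj^{1-2\gamma/d})^j$. The $j=m_N-1$ dictionary members after the first have determinant at least $\nu^j$. Hence $m_N\le c\theta^{-d}$.

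Next, if $x_t$ lies at distance $u>0$ from $\mathcal D_{t-1}$, a rescaled smooth bump equals 1 at $x_t$, vanishes on $\mathcal D_{t-1}$ and has squared norm at most $cu^{d-2\gamma}$. Thus $\delta_t\ge u^{2\gamma-d}/c$, and every rejected input lies within $c\theta$ of the dictionary. The fill distance of $\mathcal D_t$ is therefore at most $\Delta_t+c\theta$, where $\Delta_t$ is that of $\{x_1,\dots,x_t\}$. A union bound over grid cells gives $\mathbf P(\Delta_t>u)\le cu^{-d}e^{-tu^d/c}$. Consequently $\mathbf E\Delta_t^{2\gamma}\le c(\ln(2t)/t)^{2\gamma/d}$, which is summable in $t$.

Write $f_*=f_w$. The function $g_t=f_{(I-P_{t-1})w}$ vanishes on $\mathcal D_{t-1}$, is independent of $x_t$, and satisfies $|\langle w,\phi_t-z_t\rangle|\le|g_t(x_t)|$. By (5.11),

$$\mathbf EJ_N\le\sum_{t\le N}\mathbf E\|g_t\|_2^2\le c\|w\|^2(1+N\theta^{2\gamma}).$$

Substituting into (4.7) finishes the proof. ∎

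### 5.2 The Soft Rule

The soft rule needs no regularity of the input distribution beyond (5.9). Part (b) below is the known minimax rate (cf. [4]); we include a short proof for our class.

**Theorem 5.3.** *On $\mathcal P(\beta,s)$ the following hold, with constants depending only on $\beta$ and $s$.*

*(a) The soft rule with $\nu=N^{-(1-s)\beta/(s\beta+1)}$ satisfies*

$$\mathbf E\|\bar f_n-f_*\|_2^2=O(n^{-s\beta/(s\beta+1)}),\qquad \mathbf Em_n=O(n^{1/(s\beta+1)}).$$

*(b) Every estimator has worst-case expected excess risk $\Omega(n^{-s\beta/(s\beta+1)})$.*

*(c) Suppose a predictor depends on $x$ only through its kernel values with a dictionary of expected size at most $m\in\mathbb N$. Then its worst-case expected excess risk is at least $(8m)^{-s\beta}/4$. The dictionary size in (a) is therefore of optimal order.*

**Proof** By (2.4), $\mathbf Em_N=O(N^{1/(s\beta+1)})$, so $\varepsilon_N=O(N^{-\beta/(s\beta+1)})$. Part (a) follows from (5.10).

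For the lower bounds, let $X$ be uniform on $K$ points with orthogonal feature vectors of squared norm $K^{1-\beta}$. All non-zero eigenvalues equal $\mu=K^{-\beta}$. Let $f_*$ take values $\pm\mu^{s/2}$, and add standard Gaussian noise. The infimum in (5.9) equals $\lambda\mu^s/(\lambda+\mu)\le\lambda^s$, so every sign pattern belongs to the class.

For (b), take $K=\lceil n^{1/(s\beta+1)}\rceil$. Two patterns differing in one sign give sample laws with Kullback–Leibler divergence $2n\mu^s/K\le2$. By Assouad's lemma [19, Theorem 2.12], for some pattern the estimator gets an expected constant fraction of the signs wrong. Each wrong sign costs at least $\mu^s/K$.

For (c), take $K=8m$ and equally many signs of each kind. With probability at least $1/2$ the dictionary has at most $K/4$ members. At least $K/4$ inputs of each sign then have an all-zero kernel vector and receive the same prediction. On this event the excess risk is at least $\mu^s/2$. ∎

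The case $s=1$ requires no tuning. For *any* fixed $\nu>0$ and $f_*=f_w$, Theorem 4.2(b) reads

$$\mathbf E\|\bar f_n-f_*\|_2^2\le(\nu\|w\|^2+\kappa)\frac{\mathbf Em_{n+1}}{n+1}\qquad\text{for every }n.$$

By (2.4), a single run attains $O(n^{-\beta/(\beta+1)})$ at all times, for whichever $\beta$ holds. Without any decay assumption it attains $O(n^{-1/2})$.

### 5.3 Necessity of the Logarithm

The logarithm in Theorem 4.4 reflects a real effect: the coefficient of a recently admitted direction is estimated from few samples.

**Proposition 5.4.** *Let $\nu>0$ and $2\le K\le n/2$. There is a problem with $f_*=0$, $M=\sigma=1$ and $\dim\mathcal H=K$ on which the hard rule gives*

$$\mathbf E\|\hat f_n\|_2^2\ge\frac{K}{4en}\ln\Big(1+\frac{n-1}{4K}\Big),\qquad \mathbf E\|\bar f_n\|_2^2\le\frac{13K}{n+1}.$$

**Proof** Let $q_1,\dots,q_K$ be orthonormal. For each $j$, the feature vector is $\sqrt\nu\,q_j$ (short) with probability $1/K-1/n$, and $2\sqrt\nu\,q_j$ (long) with probability $1/n$. The outputs are independent random signs. The upper bound is Theorem 4.2(b) with $w=0$.

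Fix $j$ and $2\le t\le n$. Consider the event that the first sample is not in direction $j$ and that the long vector of direction $j$ occurs at time $t$ only. It has probability $(1-1/K)\,n^{-1}(1-1/n)^{n-2}\ge1/(2en)$.

On this event, short vectors of direction $j$ arriving before $t$ are projected to zero. If $Z$ of them arrive after $t$, with outputs $y'_1,\dots,y'_Z$, the prediction at the short vector is $(2y_t+\sum_iy'_i)/(4+Z)$. It lies in $[-1,1]$ and has second moment $1/(4+Z)$ given the inputs. The conditional mean of $Z$ on the event is at most $(n-t)/K$.

For fixed $j$ these events are disjoint, and the short vectors have total probability at least $1/2$. Jensen's inequality gives

$$\mathbf E\|\hat f_n\|_2^2\ge\frac1{4en}\sum_{t=2}^n\frac{K}{4K+n-t}.$$

Comparing the sum with an integral proves the claim. ∎

## 6 Discussion and Conclusion

We have replaced the norm-dependent $n^{-1/2}$ guarantee for KRLS by bounds governed by the ratio of dictionary size to sample size. To our knowledge, they give the first matching upper and lower learning rates for this algorithm.

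The closest work using the same sparsification test is that of Li and Liao [14]. They combine it with an on-line Newton method and obtain regret $O(n^{1/(\beta+1)}\log n)$ with $O(n^{(1+5\beta)/(\beta(\beta+1))})$ dictionary members. Their result covers adversarial data, as does that of Jézéquel, Gaillard and Rudi [12], whose general-kernel method retains all samples.

For IID data, Rudi, Camoriano and Rosasco [17] attain the minimax rate in the case $s=1$ with $O(n^{1/(\beta+1)}\log n)$ Nyström centers. Their method works off-line, with a ridge parameter chosen from $n$ and $\beta$ or by validation. Jun, Cutkosky and Orabona [13] cover all $0<s\le1$ using clipped ridge regression without sparsification. Among one-pass methods, stochastic gradient descent [9] keeps one term per sample, and the projection estimator of [20] needs an explicit eigenbasis. Theorem 5.3 covers all $0<s\le1$ in one pass, using only kernel evaluations, with no logarithm in either the risk or the dictionary size.

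Our results have limits. They concern clipped predictors and exact arithmetic, and unlike the bound of [10] they are not uniform over all weight vectors. They hold in expectation, with high probability obtained through a median of several runs. We have not treated the smoother targets ($s>1$) covered in [17]. Two questions remain open: whether the term $2N\nu\|w\|^2$ in Theorem 4.4 can be removed, and whether similar bounds hold for the dependent data arising in time series prediction.
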